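\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{Unique optimal quantizers and fast rates\\ for heavy-tailed sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the two hypotheses behind fast rates for $k$-means clustering: uniqueness of the optimal codebook and positivity of the Hessian of the distortion.
For scalar sources, the classical criterion for both is log-concavity, which excludes every heavy tail.
We prove both, together with the absence of any other stationary codebook, in two settings:
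(i) for every $k$, for Student's $t$ distributions and for positive variables whose logarithm has a smooth log-concave density, whenever the distortion is finite; and
(ii) for all large $k$, for every positive $C^2$ density with regular tails, whatever its skewness or number of modes.
The results hold for every power distortion of order $s\ge1$.
We then show that for these sources, $O(\log n)$ steps of Lloyd's $k$-means algorithm on $n$ observations, from any fixed start, give an excess distortion of exact order $n^{-1}$ in probability.
\end{abstract}

\section{Introduction}

A fast learning rate needs two ingredients: control of the fluctuations of the empirical risk, and curvature of the true risk at its minimizers.
For heavy-tailed losses, most of the effort has gone into the first.
\citet{dinh2016} obtain rates approaching $O(n^{-1})$ from an integrable envelope and a multi-scale Bernstein's condition, and they identify the second of these as the hard one to check.
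Their application to $k$-means assumes that there are finitely many optimal codebooks and that the distortion has a positive definite Hessian at each of them, the condition of \citet{pollard1982}.
They do not verify these hypotheses for any heavy-tailed source.

The gap is already present on the real line.
The basic theorem there, due to \citet{fleischer1964}, \citet{trushkin1982} and \citet{kieffer1983}, says that a log-concave density has a single stationary codebook for each $k$.
It underlies the scalar fast rates of \citet{antos2005} and the convergence of Lloyd's algorithm to the optimum.
Log-concave densities, however, have exponentially bounded tails.
Some heavy-tailed cases have been treated individually, notably the Pareto law \citep{fort2002}, but we know of no general criterion, and of no proof of uniqueness for Student's $t$ distribution with general $k$.
Symmetry and unimodality do not suffice: the density proportional to $(1+|x|)^{-\nu-1}$, $\nu>2$, has at least two optimal codebooks for every even $k$.

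Our aim is a uniqueness theory that includes heavy tails.
For the distortion $|x-c|^s$ with any $s\ge1$, we prove that Student's $t$ distribution with $\nu$ degrees of freedom has exactly one stationary codebook, with a positive definite Hessian, for every $k$ and every $\nu>s$.
This is the whole range in which the distortion is finite.
The same holds for the standard one-sided heavy-tailed families.
We then remove the shape constraints: the conclusion holds for all large $k$ for any positive $C^2$ density with regular tails, such as an arbitrary finite mixture of Gaussian densities and Student densities with $\nu>s$.
Thus enough centers eliminate all spurious local minima.

For all these sources, the Bernstein's condition for $k$-means holds with exponent one.
The rate $n^{-1}$ is attained by the empirical risk minimizer, and also by Lloyd's algorithm without a careful initialization.
The number of moments required does not grow with $k$.

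\section{Mathematical framework}

Fix $s\ge1$ and $k\ge2$.
Throughout, $X$ is a real random variable with $\E|X|^s<\infty$, whose density $p$ is positive and continuous on an open interval $I$ and vanishes outside it.
We write $V=-\log p$.
The loss and the distortion of a codebook $C=(c_1,\dots,c_k)$ are
\[
\ell(C,x)=\min_j|x-c_j|^s \qquad\text{and}\qquad R(C)=\E\,\ell(C,X).
\]
The cases $s=2$ and $s=1$ are $k$-means and $k$-medians.
Let $\Delta=\{C\in I^k: c_1<\dots<c_k\}$.
The \emph{thresholds} and \emph{half-gaps} of $C\in\Delta$ are
\[
t_i=(c_i+c_{i+1})/2,\qquad d_i=(c_{i+1}-c_i)/2,\qquad 1\le i<k.
\]
With $t_0=\inf I$ and $t_k=\sup I$, the \emph{cells} of $C$ are the intervals $(t_{j-1},t_j)$.

Put $\psi(z)=\operatorname{sgn}(z)|z|^{s-1}$.
The \emph{center} $m(a,b)$ of an interval $(a,b)\subset I$ is the unique root $c\in(a,b)$ of
\begin{equation}\label{center}
\int_a^b\psi(x-c)\,p(x)\,dx=0 .
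\end{equation}
It is the unique minimizer of $c\mapsto\int_a^b|x-c|^sp(x)\,dx$, and it is continuous and increasing in $a$ and $b$.
Equation \eqref{center} also defines centers for positive functions other than $p$, when the integral converges.
We will use the following \emph{comparison principle}: multiplying $p$ by a positive nondecreasing function $h$ moves the center weakly to the right, and strictly if $h$ is strictly increasing.
Indeed, $\psi(x-c)(h(x)-h(c))\ge0$.

The map of \citet{lloyd1982} is $S:\Delta\to\Delta$, $S(C)_j=m(t_{j-1},t_j)$.
Its fixed points are the critical points of $R$ in $\Delta$, and are called \emph{stationary codebooks}.

\begin{Definition}
The density $p$ is \emph{$k$-benign} if
\begin{itemize}
\item[(i)] there is exactly one stationary codebook $C^*$, and up to order it is the only minimizer of $R$ on $\R^k$;
\item[(ii)] the Hessian of $R$ at $C^*$ is positive definite;
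\item[(iii)] for every $C\in\Delta$, the iterates $S^l(C)$ converge to $C^*$ geometrically.
\end{itemize}
\end{Definition}

This property is invariant under affine changes of $X$.
We will derive it from any one of three assumptions.
Write $\eta(x)=xV'(x)$ for the local power of decay, so that $\eta\equiv\eta_0$ when $p\propto x^{-\eta_0}$.

\begin{Assumption}[Logarithmic scale]\label{as:log}
$I=(x_0,\infty)$ with $x_0\ge0$, $p$ is $C^1$ on $I$, and $\log X$ has a log-concave density; equivalently, $\eta$ is nondecreasing.
\end{Assumption}

\begin{Assumption}[Hyperbolic scale]\label{as:hyp}
$I=\R$, $p$ is even and $C^1$, and the function $y\mapsto p(\sinh y)\cosh^{s+1}y$ is log-concave.
\end{Assumption}

\begin{Assumption}[Smooth density with regular ends]\label{as:smooth}
$p$ is $C^2$ on $I$ and both ends of $I$ are regular.
An end is \emph{regular} if, after a translation and possibly a reflection, one of the following holds:
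\begin{itemize}
\item[(i)] the end is $+\infty$, $\ \liminf_{x\to\infty}\eta(x)>s+1$, and $\liminf_{x\to\infty}x\eta'(x)\ge0$;
\item[(ii)] the end is $\inf I=0$, $\ \limsup_{x\downarrow0}\eta(x)<1$, and $\liminf_{x\downarrow0}x\eta'(x)\ge0$.
\end{itemize}
\end{Assumption}

The last assumption places no constraint on the shape of $p$ over compact subsets of $I$.
At an infinite end, it asks for slightly faster decay than a finite distortion requires, and it rules out persistent oscillation.
Examples are given in Section~\ref{sec:verify}.

One technique is used throughout.
The negative part of the Hessian of $R$ has one term for each threshold.
Dividing each term equally between the two neighboring cells leads to the log-concave criterion.
We divide it unequally, according to a weight function $\kappa$ that we are free to choose.
This is a discrete form of Legendre's device of adding a total derivative to a second variation \citep[Chapter~5]{gelfand1963}.
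The difficulty is to choose $\kappa$ so that it works for long cells, since the outer cells of a heavy-tailed source stay long however large $k$ is.

\section{Unique optimal quantizers for heavy-tailed sources}

The argument has three steps.
We first show that it is enough to prove positivity of the Hessian at every stationary codebook.
Next, we reduce this positivity to an inequality for a single cell.
Finally, we construct a suitable weight under each assumption.

\subsection{Preliminaries}

For $C\in\Delta$, let $w_i=p(t_i)d_i^{s-1}$ and
\[
H_j=(s-1)\int_{t_{j-1}}^{t_j}|x-c_j|^{s-2}p(x)\,dx\quad\text{if }s>1,\qquad H_j=2p(c_j)\quad\text{if }s=1 .
\]
Let $H=\operatorname{diag}(H_1,\dots,H_k)$, and let $W$ be the symmetric matrix with
\[
e^\top We=\frac12\sum_{i=1}^{k-1}w_i(e_i+e_{i+1})^2,\qquad e\in\R^k .
\]
The next three lemmas are proved in the Appendix.

\begin{Lemma}\label{lem:hess}
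On $\Delta$, the function $R$ is $C^2$, the map $S$ is $C^1$, and $\nabla^2R=s(H-W)$.
At a stationary codebook, the Jacobian of $S$ is $H^{-1}W$.
\end{Lemma}

\begin{Lemma}\label{lem:orbit}
Every orbit of $S$ stays in a compact subset of $\Delta$.
\end{Lemma}

\begin{Lemma}\label{lem:global}
If $H-W$ is positive definite at every stationary codebook, then $p$ is $k$-benign.
Moreover, $S$ is then a strict contraction near $C^*$ in the norm $\|e\|=(e^\top He)^{1/2}$, with $H$ evaluated at $C^*$.
\end{Lemma}

\subsection{Local analysis of the distortion}

Let $C$ be stationary.
A weight $\kappa:I\to\R$ is \emph{admissible at $t_i$} if $|\kappa(t_i)|d_i<1$.
When $\kappa$ is admissible at the thresholds bounding the $j$-th cell, the \emph{slack} of that cell is
\begin{equation}\label{slack}
E_j=H_j-\frac{w_{j-1}}{1+\kappa(t_{j-1})d_{j-1}}-\frac{w_j}{1-\kappa(t_j)d_j},
\end{equation}
where a fraction with index $0$ or $k$ is omitted.
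Admissibility and the sign of $E_j$ are preserved by a change of variable $x\mapsto\sigma x+\tau$, $\sigma\ne0$, if the weight is divided by $\sigma$.

\begin{Lemma}[Cell test]\label{lem:test}
Suppose that $\kappa$ is admissible at all thresholds, that all slacks are nonnegative, and that one slack is positive.
Then $H-W$ is positive definite.
\end{Lemma}

\begin{proof}
Put $h_i=\kappa(t_i)d_i$.
Expanding the squares gives
\[
e^\top(H-W)e=\sum_{j=1}^kE_je_j^2+\sum_{i=1}^{k-1}\frac{\big((1+h_i)e_i-(1-h_i)e_{i+1}\big)^2}{2(1-h_i^2)}\ \ge\ 0 .
\]
If this vanishes, the first sum forces one coordinate of $e$ to be zero, and the second then forces all of them to be zero.
\end{proof}

We now compute the slack $E$ of a cell $(a,b)$ with center $c$.
Write $z=x-c$ and
\begin{equation}\label{G}
D(x)=1-\kappa(x)z,\qquad
G(x)=\frac{V'(x)-s\kappa(x)}{D(x)}-\frac{(\kappa(x)^2+\kappa'(x))\,z}{D(x)^2},\qquad
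B(x)=\frac{p(x)|z|^{s-1}}{D(x)} .
\end{equation}
By \eqref{center}, the integrals of $|z|^{s-1}p$ over $(a,c)$ and $(c,b)$ have a common value $M$.
For $0<v<M$, define $a_v<c<b_v$ by
\[
\int_{a_v}^c|z|^{s-1}p\,dx=\int_c^{b_v}|z|^{s-1}p\,dx=v .
\]
The intervals $(a_v,b_v)$ all have center $c$, and they increase to $(a,b)$ as $v\uparrow M$.

\begin{Lemma}[Slack formula]\label{lem:formula}
Suppose that $p$ and $\kappa$ are $C^1$ on $(a,b)$, and that $D$ is continuous and positive on $[a,b]\cap I$.
Then $E=\lim_{v\uparrow M}\big(F(v)+B_v\big)$, where
\begin{equation}\label{F}
F(v)=\int_{a_v}^{b_v}\psi(z)\big(G(x)-G(c)\big)p(x)\,dx=\int_0^v\big(G(b_u)-G(a_u)\big)\,du
\end{equation}
and $B_v=B(a_v)\mathbf 1\{a=\inf I\}+B(b_v)\mathbf 1\{b=\sup I\}\ge0$.
\end{Lemma}

\begin{proof}
Using $1/D=1+\kappa z/D$, we have for $x\ne c$
\[
\Big(\frac{p\,\psi(z)}{D}\Big)'=p\,\psi(z)\Big(-\frac{V'}{D}+\frac{s-1}{zD}+\frac{\kappa+\kappa'z}{D^2}\Big)=(s-1)|z|^{s-2}p-\psi(z)\,G\,p .
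\]
The function $p\,\psi(z)/D$ is continuous at $c$ if $s>1$, and jumps by $2p(c)$ if $s=1$.
Integration therefore gives
\[
H(v)-B(a_v)-B(b_v)=\int_{a_v}^{b_v}\psi(z)\,G\,p\,dx,
\]
where $H(v)$ is defined like $H_j$ on the interval $(a_v,b_v)$.
The right side equals the first integral in \eqref{F} because $(a_v,b_v)$ has center $c$.
It equals the second by the substitutions $x=a_u$ and $x=b_u$.
At a threshold, $B$ is the corresponding fraction in \eqref{slack}.
Now let $v\uparrow M$.
\end{proof}

\subsection{Uniqueness for every number of centers}

\begin{Theorem}\label{thm:all}
Under Assumption~\ref{as:log} or Assumption~\ref{as:hyp}, the density $p$ is $k$-benign for every $k\ge2$.
\end{Theorem}

\begin{proof}
By Lemma~\ref{lem:global}, it suffices to check the cell test at an arbitrary stationary codebook.

\emph{Logarithmic scale.}
Take $\kappa(x)=1/x$, which is admissible because $d_i<t_i$.
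On a cell with center $c$ we have $D=c/x>0$ and $G=(\eta-s)/c$.
Since $G$ is nondecreasing, all slacks are nonnegative by Lemma~\ref{lem:formula}.
If the continuous function $\eta$ is not constant on $I$, it is not constant on some cell, and that cell has positive slack.
If $\eta$ is constant, then $p$ is a pure power and $x_0>0$.
The first cell then has slack $\lim_vB_v=B(x_0+)>0$.

\emph{Hyperbolic scale.}
Define
\[
g(x)=(1+x^2)^{(s+1)/2}p(x),\qquad \mu(x)=-\sqrt{1+x^2}\;g'(x)/g(x).
\]
The assumption says that $\mu$ is odd and nondecreasing.
In particular, $g$ is a nonincreasing function of $|x|$.
Also, $\mu$ is not identically zero, since $\E|X|^s<\infty$.

Consider any interval $(a,b)$ with center $c\ge0$.
Let $\alpha,\beta,\gamma,\omega$ be the arctangents of $a,b,c,x$.
Since $x-c=\sin(\omega-\gamma)/(\cos\omega\cos\gamma)$ and $p\,dx=g(\tan\omega)\cos^{s-1}\!\omega\,d\omega$, equation \eqref{center} reads
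\begin{equation}\label{angles}
\int_0^{\gamma-\alpha}(\sin u)^{s-1}g(\tan(\gamma-u))\,du=\int_0^{\beta-\gamma}(\sin u)^{s-1}g(\tan(\gamma+u))\,du .
\end{equation}
Both integrands are positive.
On their common domain the left one is at least the right one, because $|\gamma-u|\le\gamma+u$.
Hence
\begin{equation}\label{asym}
\gamma-\alpha\le\beta-\gamma\le\pi/2-\gamma .
\end{equation}
It follows that $|\omega-\gamma|<\pi/2$ for every real $x\in[a,b]$; when $\gamma=0$ this is immediate.
Thus
\[
N(x):=\frac{\sqrt{1+x^2}}{1+cx}=\frac{\cos\gamma}{\cos(\omega-\gamma)}
\]
is positive on $[a,b]\cap\R$.
If $a$ and $b$ are finite, \eqref{asym} also gives $N(b)\ge N(a)$.

Now take $\kappa(x)=x/(1+x^2)$, and let $(a,b)$ be a cell with center $c\ge0$.
Then $D=(1+cx)/(1+x^2)$ is positive on $[a,b]\cap\R$.
Moreover,
\[
V'-s\kappa=\frac{x+\mu\sqrt{1+x^2}}{1+x^2},\qquad \kappa^2+\kappa'=\frac1{(1+x^2)^2},
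\]
so that
\[
G=\frac{x+\mu\sqrt{1+x^2}}{1+cx}-\frac{x-c}{(1+cx)^2}=cN^2+\mu N .
\]
Each interval $(a_v,b_v)$ has center $c$, so $N(b_v)\ge N(a_v)>0$.
Also $\mu(b_v)\ge0$, since $b_v>0$.
Therefore
\begin{align*}
G(b_v)-G(a_v)&=c\big(N(b_v)^2-N(a_v)^2\big)+\mu(b_v)\big(N(b_v)-N(a_v)\big)+\big(\mu(b_v)-\mu(a_v)\big)N(a_v)\\
&\ge\big(\mu(b_v)-\mu(a_v)\big)N(a_v)\ \ge\ 0 .
\end{align*}
By Lemma~\ref{lem:formula}, the slack is nonnegative, and it is positive if $\mu$ is not constant on the cell.
Since $p$ is even and $\kappa$ is odd, the same holds for cells with $c<0$.
The continuous function $\mu$ is nonconstant on at least one cell.
Finally, the two cells adjacent to $t_i$ have $D(t_i)=1\mp\kappa(t_i)d_i$, and both values are positive.
So $\kappa$ is admissible.
\end{proof}

\begin{Corollary}\label{cor:student}
Student's $t$ distribution with $\nu$ degrees of freedom is $k$-benign for all $s\ge1$, $\nu>s$ and $k\ge2$.
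\end{Corollary}

\begin{proof}
After scaling, $p\propto(1+x^2)^{-(\nu+1)/2}$.
Then $p(\sinh y)\cosh^{s+1}y\propto(\cosh y)^{-(\nu-s)}$, which is log-concave.
\end{proof}

\subsection{Uniqueness without shape constraints}

For short cells, the sign of the slack is governed by
\[
J=V''+\kappa V'-(s+1)(\kappa'+\kappa^2).
\]
Indeed, let $p$ be $C^2$ and $\kappa$ be $C^1$, and put $q=V'-s\kappa$.
By \eqref{G},
\begin{equation}\label{short}
\frac{G(x)-G(c)}{x-c}=\frac{q(x)-q(c)}{(x-c)D(x)}+\frac{q(c)\kappa(x)}{D(x)}-\frac{\kappa(x)^2+\kappa'(x)}{D(x)^2}\longrightarrow J(c)
\end{equation}
as $x-c\to0$, uniformly for $c$ in compact subsets of $I$.
We will find a weight near each end that works for cells of every length, and join the two weights while keeping $J>0$.
A \emph{zone} is a set $Z\subset I$ of the form $[\rho,\infty)$ or $(0,\rho]$, with $\rho>0$, in the coordinate attached to an infinite or a finite end by Assumption~\ref{as:smooth}.

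\begin{Lemma}[Cells near an end]\label{lem:end}
Under Assumption~\ref{as:smooth}, each end has an exponent $\theta>0$ and arbitrarily small zones $Z$ with the following properties, where $\kappa(x)=\theta/x$ on $Z$.
\begin{itemize}
\item[(i)] $J>0$ on $Z$. The derivative of $x^\theta p(x)^{1/(s+1)}$ on $Z$ is negative at an infinite end and positive at a finite end.
\item[(ii)] For every $k$ and every stationary codebook, $\kappa$ is admissible at the thresholds in $Z$, and the cells contained in $Z$ have positive slack.
\item[(iii)] There is a compact set $K_Z\subset I$ such that, for every $\delta>0$, any stationary codebook with sufficiently many thresholds in $Z$ has a threshold $t_i\in K_Z$ with $d_i\le\delta$.
\end{itemize}
\end{Lemma}

\begin{proof}
Fix $\eta_0$ and take $Z$ small enough that on $Z$ we have $\eta\ge\eta_0>s+1$ at an infinite end, and $\eta\le\eta_0<1$ at a finite end.
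Then $x^{\eta_0}p(x)$ is nonincreasing in the first case and nondecreasing in the second.
Let $m_0$ denote centers for the function $x^{-\eta_0}$.
The substitution $y=1/x$ in \eqref{center} shows that the center for $x^{-s-1}$ is the harmonic mean $h(a,b)=2/(a^{-1}+b^{-1})$.
By the comparison principle, on subintervals of $Z$,
\begin{equation}\label{harm}
m\le m_0<h\quad\text{(infinite end)},\qquad m\ge m_0>h\quad\text{(finite end)}.
\end{equation}
Define $\Lambda>1$ by $m_0(1,\infty)=2-1/\Lambda$ in the first case and by $m_0(0,1)=1/\Lambda$ in the second.

Consider a stationary codebook.
At an infinite end, a threshold $t_i\in Z$ satisfies $t_i+d_i\le m(t_i,\infty)\le(2-1/\Lambda)t_i$, that is,
\begin{equation}\label{gap}
d_i\le(1-1/\Lambda)\,t_i .
\end{equation}
So a cell $(a,b)\subset Z$ with center $c$ has $a>c/2$, and either $b\le\Lambda c$ or $b=\infty$.
At a finite end we have $d_i<t_i$, and a cell in $Z$ has $c\ge m(0,b)\ge b/\Lambda$.

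\emph{Choice of the weight.}
Let $\theta=1+\epsilon$, with $\epsilon>0$ at an infinite end and $\epsilon<0$ at a finite end.
On $Z$, the function $\eta-s-1$ has the sign of $\epsilon$ and modulus at least $|\eta_0-s-1|$.
We may therefore fix $\epsilon$ with $|\epsilon|\Lambda<1$, and $\lambda>0$, both depending only on $s$ and $\eta_0$, such that
\begin{equation}\label{eps}
\frac{\epsilon}{1-\epsilon z}\Big(\eta(x)-s\theta-\frac{\theta}{1-\epsilon z}\Big)\ge\lambda\qquad\text{for all }x\in Z,\ z\in[-1,\Lambda].
\end{equation}
Admissibility follows from \eqref{gap} at an infinite end, and from $\theta<1$ at a finite end.
Shrink $Z$ so that $x\eta'(x)\ge-\epsilon'$ on $Z$, where $\epsilon'\in(0,\lambda/8)$ will be taken small in terms of $s$ and $\eta_0$.
The constants $L_1,\dots,L_4$ below also depend only on $s$ and $\eta_0$.

\emph{Proof of (i).}
By \eqref{eps} with $z=0$,
\[
x^2J=x\eta'+\epsilon\big(\eta-(s+1)\theta\big)\ge\lambda-\epsilon'>0 .
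\]
The logarithmic derivative of $x^\theta p^{1/(s+1)}$ is $((s+1)\theta-\eta)/((s+1)x)$, which has the sign of $-\epsilon$.

\emph{Proof of (ii).}
Let $(a,b)\subset Z$ be a cell.
Rescale so that $c=1$, which preserves the bounds on $\eta$ and $x\eta'$.
Then $D=(1-\epsilon z)/x$ and
\[
G(x)-G(1)=\eta(x)-\eta(1)+\frac{\epsilon z}{1-\epsilon z}\Big(\eta(x)-s\theta-\frac{\theta}{1-\epsilon z}\Big).
\]
Note that $\operatorname{sgn}(z)(\eta(x)-\eta(1))\ge-\epsilon'|\log x|$.
If $b\le\Lambda$, then $D>0$ on $[a,b]\cap I$ and
\begin{equation}\label{pointwise}
\psi(z)\big(G(x)-G(1)\big)\ge|z|^{s-1}\big(\lambda|z|-\epsilon'|\log x|\big).
\end{equation}
For $x\ge1/4$ we have $|\log x|\le4|z|$, so the right side is at least $\lambda|z|^s/2$.
Lemma~\ref{lem:formula} gives $E>0$ when $a\ge1/4$.
The case $a<1/4$ occurs only at a finite end, where the monotonicity of $x^{\eta_0}p$ yields
\[
\int_a^{1/4}|z|^{s-1}|\log x|\,p\,dx\le L_1\,p(1/4)\le L_2\int_{1/4}^{1/2}|z|^sp\,dx .
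\]
So \eqref{pointwise} again gives $E>0$, provided $\epsilon'L_2<\lambda/2$.

There remains the unbounded cell $(a,\infty)$.
Put $u=1-a\in(0,1/2)$.
Since $p$ decreases on $Z$, we have $M\le p(a)u^s$ and $p(3)\le\int_2^3z^{s-1}p\,dx\le M$.
Splitting at $x=3$ and using $p(x)\le p(3)(x/3)^{-\eta_0}$ for $x\ge3$, we get
\[
\int_a^\infty|z|^{s-1}|\log x|\,p\,dx\le2M\log3+L_3\,p(3)\le L_4\,p(a)u^s .
\]
Let $E^\circ$ be the slack of this cell for the weight $1/x$, for which $D=1/x$ and $G=\eta-s$.
Lemma~\ref{lem:formula} gives $E^\circ\ge-\epsilon'L_4\,p(a)u^s$.
On the other hand, by \eqref{slack},
\[
E-E^\circ=p(a)u^{s-1}a\Big(1-\frac1{1+\epsilon u}\Big)\ge\frac{\epsilon}{4}\,p(a)u^s .
\]
Thus $E>0$ if $\epsilon'L_4<\epsilon/4$.

\emph{Proof of (iii).}
For thresholds in $Z$, let $r_i=d_i/t_i\in(0,1)$.
If $a=t_i$ and $b=t_{i+1}$ both lie in $Z$, then
\[
r_{i+1}-r_i=2\big(1-m(a,b)/h(a,b)\big).
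\]
By \eqref{harm}, $r_i$ increases as we move toward the end, and each increase is at least $2|1-m_0(a,b)/h(a,b)|$.
This bound is a positive continuous function of $b/a\in(1,\infty)$.
As $b/a\to\infty$, it tends to $1/\Lambda$ at an infinite end and to $\infty$ at a finite end.
If the inner one of the two thresholds has $r\ge\delta$, then $b/a\ge1+\delta$, so the increase is at least a positive constant depending on $\delta$.
Since $r_i<1$, the innermost threshold $t_i$ in $Z$ must have $r_i<\delta$ once $Z$ contains enough thresholds.

It remains to locate this threshold.
At an infinite end, the cell to its left begins below $\rho$, so $t_i/\Lambda\le t_i-d_i\le m(\rho,\infty)$.
At a finite end, the cell to its right ends above $\rho$, so $2t_i>t_i+d_i\ge m(0,\rho)$.
Hence $t_i$ lies in $K_Z=[\rho,\Lambda m(\rho,\infty)]$ or $K_Z=[m(0,\rho)/2,\rho]$, and $d_i\le\delta\max K_Z$.
As $\delta$ is arbitrary, (iii) follows.
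\end{proof}

Fix disjoint zones $Z_-$ and $Z_+$ at the left and right ends, as in Lemma~\ref{lem:end}.
Let $K_0$ be the closure of $I\setminus(Z_-\cup Z_+)$, a compact subinterval of $I$.

\begin{Lemma}[Joining the weights]\label{lem:join}
The weights on $Z_-$ and $Z_+$ extend to a $C^1$ weight on $I$ with $J>0$ everywhere.
\end{Lemma}

\begin{proof}
We seek $\kappa=f'/f$ with $f$ positive and $C^2$.
Then $J=(V'f-(s+1)f')'/f$.
Introduce the variable $y=\int p^{1/(s+1)}dx$ and the function $\phi=fp^{1/(s+1)}$.
Since $d\phi/dy=f'-V'f/(s+1)$, we have $J>0$ if and only if $d^2\phi/dy^2<0$.

On each zone take $f$ proportional to $x^\theta$, in the coordinate of that zone.
Choose the two constants so that $\phi=1$ at both endpoints $y_-<y_+$ of $K_0$.
By Lemma~\ref{lem:end}(i), $\phi''<0$ on the zones and $\phi'(y_-)>0>\phi'(y_+)$, where derivatives are now taken in $y$.

The $C^1$ extensions of $\phi'$ across $[y_-,y_+]$ with negative derivative form a convex set.
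Some stay close to $\phi'(y_-)$ on nearly all of this interval, and have positive integral over it.
Others stay close to $\phi'(y_+)$, and have negative integral.
So one of them has integral zero.
Its primitive is a $C^2$ extension of $\phi$ with $\phi''<0$, and $\phi\ge1$ on $[y_-,y_+]$ by concavity.
Take $f=\phi\,p^{-1/(s+1)}$.
\end{proof}

\begin{Lemma}[Short cells between the zones]\label{lem:mesh}
For every $\delta>0$ and all large $k$, every cell of every stationary codebook whose closure meets $K_0$ has length at most $\delta$.
\end{Lemma}

\begin{proof}
Let $K\subset I$ be a compact interval containing $K_0$, $K_{Z_-}$ and $K_{Z_+}$.
One of $Z_-$, $K_0$, $Z_+$ contains at least $(k-1)/3$ thresholds.
If it is a zone, we apply Lemma~\ref{lem:end}(iii).
If it is $K_0$, two consecutive thresholds in $K_0$ are close, and $d_i<t_{i+1}-t_i$.
In either case some threshold in $K$ has half-gap at most $\delta_k$, where $\delta_k\to0$ does not depend on the codebook.

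Choose $\sigma>0$ so that the closed $\sigma$-neighborhood $K'$ of $K$ lies in $I$, and let $L=\max_{K'}|V'|$.
For an interval $(a,b)\subset K'$ with center $c$, equation \eqref{center} gives
\begin{equation}\label{ratio}
e^{-L(b-a)}\le\frac{b-c}{c-a}\le e^{L(b-a)} .
\end{equation}
Put $\sigma'=\sigma/(1+e^{L\sigma})$, and suppose that $t_i\in K$ and $d_i<\sigma'$.
The cell to the right of $t_i$ is shorter than $\sigma$, since otherwise $d_i\ge m(t_i,t_i+\sigma)-t_i\ge\sigma'$.
So it ends at a threshold in $K'$, and \eqref{ratio} gives $d_{i+1}\le d_ie^{L(t_{i+1}-t_i)}$.
The same argument applies to the left.

Once $\delta_ke^{L|K'|}<\sigma'$, induction in both directions bounds by $\delta_ke^{L|K'|}$ the half-gaps at all thresholds in $K$, and at the next threshold on each side.
A cell $(t_i,t_{i+1})$ has length $d_i+d_{i+1}$, and the lemma follows.
\end{proof}

\begin{Theorem}\label{thm:large}
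Under Assumption~\ref{as:smooth}, there exists $k_0=k_0(p,s)$ such that $p$ is $k$-benign for every $k\ge k_0$.
\end{Theorem}

\begin{proof}
Take the weight of Lemma~\ref{lem:join}.
By \eqref{short}, there is $\delta>0$ such that on any cell of length at most $\delta$ whose closure meets $K_0$, we have $|\kappa(x)z|\le1/2$ and $\psi(z)(G(x)-G(c))>0$ for $x\neq c$.
Such a cell has positive slack by Lemma~\ref{lem:formula}.
For large $k$, Lemma~\ref{lem:mesh} shows that this covers every cell of a stationary codebook whose closure meets $K_0$.
It also gives admissibility at the thresholds in $K_0$.
All other cells and thresholds lie in a zone, where Lemma~\ref{lem:end}(ii) applies.
Lemmas~\ref{lem:test} and~\ref{lem:global} complete the proof.
\end{proof}

\subsection{Verifying the assumptions}\label{sec:verify}

Assumption~\ref{as:log} is checked by one differentiation.
Up to scale, and with positive parameters, we have the following.
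\begin{center}
\begin{tabular}{lll}
Family & $p(x)\propto$ & $\eta(x)$\\ \hline
Pareto & $x^{-a-1}$ on $(1,\infty)$ & $a+1$\\
Log-normal & $x^{-1}e^{-(\log x)^2/(2a)}$ & $1+(\log x)/a$\\
Weibull, gamma & $x^{a-1}e^{-x^b}$ & $1-a+bx^b$\\
Fr\'echet, inverse gamma & $x^{-a-1}e^{-x^{-b}}$ & $1+a-bx^{-b}$\\
$F$, Lomax, Burr, log-logistic & $x^{a-1}(1+x^b)^{-q}$ & $1-a+qb\,x^b/(1+x^b)$
\end{tabular}
\end{center}
All of these are $k$-benign for every $k$ as soon as $\E|X|^s<\infty$.
Besides Student's distributions, Assumption~\ref{as:hyp} covers $\sinh Y$ for a centered Gaussian $Y$ of variance at most $1/s$.
It is also preserved when $p$ is multiplied by a positive, even, log-concave $C^1$ function.

For densities given by formulas, Assumption~\ref{as:smooth} reduces to an integrability condition.
A function is \emph{logarithmico-exponential} if it is built from $x$ and real constants by finitely many arithmetic operations, real exponentials and logarithms.
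Every such function defined near $+\infty$ is eventually monotone \citep{hardy1910}.

\begin{Corollary}\label{cor:hardy}
Let $p$ be $C^2$ on $I$ and logarithmico-exponential near each end.
Suppose that $\E|X|^r<\infty$ for some $r>s$, and that $p^q$ is integrable near each finite end for some $q>1$.
Then $p$ is $k$-benign for all large $k$.
\end{Corollary}

\begin{proof}
The functions $\eta$ and $x\eta'$ are logarithmico-exponential, so they have limits in $[-\infty,\infty]$ at the end (use the variable $1/x$ at a finite end).
At an infinite end, the moment condition forces $\lim\eta\ge r+1$, while $\lim x\eta'<0$ would give $\eta\to-\infty$.
At a finite end, integrability forces $\lim\eta\le1/q$, while $\lim x\eta'<0$ would give $\eta\to+\infty$.
So both ends are regular.
\end{proof}

This includes all finite mixtures of Gaussian densities and Student densities with $\nu>s$, with arbitrary locations and scales.
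It also includes all finite mixtures of log-normal, gamma and Weibull densities on $(0,\infty)$.
The next remarks show the limits of the two theorems.

\begin{Remark}[The critical tail]
At $\nu=s$, Student's distribution has infinite distortion, but \eqref{center} still defines Lloyd's map.
The function $g$ in \eqref{angles} is constant, so each center is the angular midpoint of its cell.
Hence $(t-\sqrt{1+t^2},\,t+\sqrt{1+t^2})$ is stationary for every $t\in\R$.
Uniqueness thus fails at the boundary of the range in Corollary~\ref{cor:student}.
\end{Remark}

\begin{Remark}[One corner destroys uniqueness]
Let $p\propto(1+|x|)^{-\nu-1}$ with $\nu>s$.
This density is Lipschitz, is smooth away from $0$, and has regular ends.
For even $k$, a symmetric stationary codebook has a threshold at $0$.
With $\kappa=0$, the function $G=V'$ is strictly decreasing on each cell and $B_v\to0$, so every slack is negative.
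For $e=(1,\dots,1)$ we get $e^\top(H-W)e=\sum_jE_j<0$.
An optimal codebook is therefore asymmetric, and its mirror image is a second one.
\end{Remark}

\begin{Remark}[Dependence of $k_0$ on $p$]
For $s=2$, the uniform law on $\{0,1,\dots,k\}$ has exactly $k$ optimal codebooks, each merging one adjacent pair.
Convolution with a narrow Gaussian changes $R$ little on compact sets, and so leaves a local minimizer near each of them.
Thus $k_0$ is not bounded over Gaussian mixtures.
\end{Remark}

\subsection{Comparison to related work}

The strategy of proving uniqueness by showing that every stationary codebook is a strict local minimum goes back to \citet{fleischer1964}, whose criterion corresponds to $\kappa=0$.
\citet{trushkin1982} and \citet{kieffer1983} treat log-concave densities with general convex error functions, and \citet{kieffer1982} proves geometric convergence of Lloyd's method in the log-concave setting.
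\citet{dumitrescu2009} carry Trushkin's conditions over to multiple description quantizers.
\citet{fort2002} obtain uniqueness for Pareto and power densities from explicit recursions; Assumption~\ref{as:log} replaces exact scale invariance by a monotonicity condition.
In statistics, optimal codebooks are called principal points, and it is known that two principal points of a symmetric law can be asymmetric \citep{flury1990,tarpey1994}.

The closest precedents of Theorem~\ref{thm:large} come from approximation theory.
\citet{barrow1978} and \citet{chow1982} prove that best approximations with free knots are unique once the number of knots is large, for sufficiently smooth nondegenerate functions on a compact interval.
For quantization, this is the setting of a density that is smooth and positive on a compact support, where all cells shrink as $k$ grows.
With heavy tails the outer cells do not shrink, and one must also exclude stationary codebooks whose centers escape into the tails.
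Lemmas~\ref{lem:end}--\ref{lem:mesh} address these two points.

\section{Application: $k$-means clustering with heavy-tailed sources}

Let $s=2$, and let $X_1,\dots,X_n$ be independent copies of $X$.
Under moment assumptions, \citet{telgarsky2013} obtain rates approaching $n^{-1/2}$ for the empirical risk minimizer, and \citet{brownlees2015} and \citet{klochkov2021} reach $n^{-1/2}$ with robust estimators and two moments.
With infinite variance, even consistency can fail \citep{blanchard2025}.
The rate $n^{-1}$ is known conditionally on a positive definite Hessian, both asymptotically \citep{pollard1982} and, for bounded sources, in expectation \citep{levrard2013}.
The bound of \citet{dinh2016} is also conditional, and on the line it improves on $n^{-1/2}$ only when $X$ has more than $32k$ moments.

The previous section removes the curvature hypothesis, and it lets us analyze the algorithm that is run in practice.
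Let $S_n$ be the empirical Lloyd map: $S_n(C)_j$ is the mean of the observations in $(t_{j-1},t_j]$, and equals $c_j$ if there are none.
A sequence $C_n$ of possibly data-dependent codebooks is \emph{tight in $\Delta$} if for every $\delta>0$ there is a compact $K\subset\Delta$ with $\liminf_n\mathbb P(C_n\in K)\ge1-\delta$.
Examples are a fixed element of $\Delta$, and the first $k$ observations in increasing order.

\begin{Theorem}\label{thm:rates}
Let $\E X^2<\infty$.
Suppose that Assumption~\ref{as:log} or~\ref{as:hyp} holds and $k\ge2$, or that Assumption~\ref{as:smooth} holds and $k\ge k_0$.
\begin{itemize}
\item[(i)] For every bounded set of codebooks there is $B_0>0$ such that, on that set,
\[
\E\big(\ell(C,X)-\ell(C^*,X)\big)^2\le B_0\big(R(C)-R(C^*)\big).
\]
\item[(ii)] There is $L_0=L_0(p,k)>0$ such that, for every sequence $C_n$ tight in $\Delta$ and all integers $l_n\ge L_0\log n$,
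\[
n\big(R(S_n^{l_n}(C_n))-R(C^*)\big)\ \xrightarrow{\ d\ }\ \zeta^\top(H-W)^{-1}\zeta .
\]
Here $H$ and $W$ are evaluated at $C^*$, and $\zeta_1,\dots,\zeta_k$ are independent centered Gaussians, the variance of $\zeta_j$ being the integral of $(x-c_j^*)^2p(x)$ over the $j$-th cell of $C^*$.
The limit is almost surely positive.
\item[(iii)] The empirical risk minimizer $\hat C_n$ over $\R^k$ obeys the same limit law.
\end{itemize}
In particular, all three statements hold for every $k\ge2$ and every Student distribution with finite variance.
\end{Theorem}

Given Theorems~\ref{thm:all} and~\ref{thm:large}, part (iii) is essentially the central limit theorem of \citet{pollard1982}.
Consistency of the empirical Lloyd iteration is studied by \citet{sabin1986}.

\begin{proof}
(i) Sort the coordinates of $C$.
On a bounded set, $|\ell(C,x)-\ell(C^*,x)|$ is at most a constant times $(1+|x|)\|C-C^*\|$.
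By uniqueness, positivity of the Hessian and compactness, $R(C)-R(C^*)$ is at least a positive constant times $\|C-C^*\|^2$.

(ii) The classes $\{\mathbf 1\{x\le t\}\}_t$ and $\{x\mathbf 1\{x\le t\}\}_t$ are VC-subgraph with square-integrable envelopes, and hence Donsker \citep[Sections~2.5--2.6]{vdvw1996}.
Their limit processes are continuous in $t$, because $X$ has a density.
On a compact subset of $\Delta$ the cell probabilities are bounded below.
So $\sqrt n(S_n-S)$ converges weakly there, in the uniform norm, to a process with continuous paths.
Put $\xi_n=S_n(C^*)-C^*$.
Since $H_j$ is the probability of the $j$-th cell, $\sqrt nH\xi_n$ converges in law to $\zeta$.

By Lemma~\ref{lem:global}, there are $q\in(0,1)$ and a closed ball $U\subset\Delta$ about $C^*$ on which $S$ is a $q$-contraction.
Set $L_0=1/\log(1/q)$.
By tightness, we may assume that $C_n$ lies in a fixed compact set $K\subset\Delta$.
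The open sets $S^{-l}(\operatorname{int}U)$ increase and cover $\Delta$, so $S^{l_0}(K)\subset\operatorname{int}U$ for some $l_0$.
Since $S$ is continuous and $S_n\to S$ in probability, uniformly on compact sets, with probability tending to one we have $S_n^{l_0}(K)\subset U$ and $S_n(U)\subset U$.

On this event, the errors $e_l=S_n^l(C_n)-C^*$ satisfy
\[
\|e_{l+1}\|\le q\|e_l\|+\sup_U\|S_n-S\|\qquad\text{for }l\ge l_0 .
\]
As $q^{l_n/2}\le n^{-1/2}$, we obtain $\sup_{l\ge l_n/2}\|e_l\|=O_P(n^{-1/2})$.
Differentiability of $S$ and asymptotic equicontinuity of $\sqrt n(S_n-S)$ now give, uniformly in $l\ge l_n/2$,
\[
e_{l+1}=H^{-1}We_l+\xi_n+o_P(n^{-1/2}).
\]
Iterating up to $l_n$, with $\|H^{-1}W\|<1$, yields $e_{l_n}=(H-W)^{-1}H\xi_n+o_P(n^{-1/2})$.
The claim follows from the expansion $R(C^*+e)-R(C^*)=e^\top(H-W)e+o(\|e\|^2)$.

(iii) Uniformly in $C$, the square roots of the empirical and true distortions differ by at most the $2$-Wasserstein distance between the empirical and true laws.
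This distance tends to zero almost surely, so $R(\hat C_n)\to R(C^*)$.
By Fatou's lemma, the finite coordinates of any limit point of the sorted $\hat C_n$ in $[-\infty,\infty]^k$ form an optimal codebook.
Uniqueness gives $\hat C_n\to C^*$ almost surely, so $\hat C_n$ is tight in $\Delta$.
It is a fixed point of $S_n$, since otherwise $S_n$ would lower its empirical distortion.
Apply (ii) with $C_n=\hat C_n$.
\end{proof}

\section{Discussion and future work}

For scalar sources, the curvature needed for fast rates can be proved well beyond the log-concave class.
It holds for every $k$ for Student's distributions and the usual one-sided heavy-tailed families, throughout the range where the distortion is finite.
For smooth densities with regular ends it holds for all large $k$, regardless of shape.
In each case the optimum is the only stationary codebook, so the statistical rate is also the rate of Lloyd's algorithm.

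Several questions remain open.
Our proof gives no explicit value of $k_0$, and a bound in terms of the scales and separations of a mixture would be useful.
For skewed laws with two heavy tails we obtain only the large-$k$ result.
Assumption~\ref{as:smooth} also leaves out tails with $\eta\to s+1$, for which the distortion may still be finite.
Theorem~\ref{thm:rates} is asymptotic and concerns fixed $k$; quantitative lower bounds on the slacks would be a first step toward letting $k$ grow with $n$.
Finally, all our results are one-dimensional.
In higher dimensions rotational symmetry already prevents uniqueness, and the natural question is whether the Hessian is positive in the directions transverse to the set of optimal codebooks.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:hess}]
For $a<c<b$, let $\Psi(a,b,c)=\int_a^b\psi(x-c)p(x)\,dx$.
An endpoint that is an end of $I$ is held fixed.
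Since $p$ is continuous on $I$ and $\E|X|^s<\infty$, the function $\Psi$ is $C^1$, with
\[
\partial_a\Psi=p(a)(c-a)^{s-1},\qquad\partial_b\Psi=p(b)(b-c)^{s-1}.
\]
Moreover, $-\partial_c\Psi$ equals $(s-1)\int_a^b|x-c|^{s-2}p\,dx$ for $s>1$, where the singularity is integrable, and equals $2p(c)$ for $s=1$.
Dominated convergence gives $\partial R/\partial c_j=-s\Psi(t_{j-1},t_j,c_j)$.
Differentiating again, with $w_0=w_k=0$, we find
\[
\tfrac1s(\nabla^2R\,e)_j=H_je_j-\tfrac12w_{j-1}(e_{j-1}+e_j)-\tfrac12w_j(e_j+e_{j+1})=((H-W)e)_j .
\]
The implicit function theorem, applied to $\Psi(t_{j-1},t_j,S(C)_j)=0$, shows that $S$ is $C^1$ and that its Jacobian at a fixed point is $H^{-1}W$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:orbit}]
Along an orbit, the thresholds evolve by the order-preserving map
\[
T(t)_i=\tfrac12\big(m(t_{i-1},t_i)+m(t_i,t_{i+1})\big).
\]
We construct $\tau_1<\dots<\tau_{k-1}$ in $I$, all above the initial thresholds, such that $T(\tau)\le\tau$ coordinatewise.
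Put $\tau_0=\inf I$.
If $b=\sup I$ is finite, choose successively $\tau_i\ge\frac12(m(\tau_{i-1},b)+b)$, close enough to $b$.

Suppose that $\sup I=\infty$.
Given $y\in\R$, consider for large $\tau$
\[
\Gamma(\tau)=\int_\tau^\infty\big(|x-y|^s-|x-2\tau+y|^s\big)p(x)\,dx .
\]
This function is positive, and it tends to zero because $\E|X|^s<\infty$.
Its derivative $2s\int_\tau^\infty\psi(x-2\tau+y)p(x)\,dx$ is therefore negative at arbitrarily large $\tau$.
At such points, $m(\tau,\infty)\le2\tau-y$.
Choose $\tau_1,\tau_2,\dots$ successively among such points, with $y=m(\tau_{i-1},\infty)$ at step $i$.
Then
\[
T(\tau)_i\le\tfrac12\big(m(\tau_{i-1},\infty)+m(\tau_i,\infty)\big)\le\tau_i .
\]

By monotonicity, the thresholds stay below $\tau$ along the whole orbit.
A lower barrier is obtained by reflection.
So the thresholds stay in a compact interval $K\subset I$, and after one step the centers stay in $[m(\inf I,\min K),\,m(\max K,\sup I)]\subset I$.

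It remains to bound the half-gaps from below.
The half-gaps $d_i'$ of $S(C)$ satisfy $2d_i'\ge t_i-m(t_{i-1},t_i)$.
For $i=1$, the right side is a positive continuous function of $t_1\in K$, and is thus bounded below.
Suppose that $d_{i-1}\ge\delta>0$ along the orbit.
Then $t_i-t_{i-1}\ge\delta$, and $b-m(a,b)$ has a positive minimum over $\{a,b\in K: b-a\ge\delta\}$.
So $d_i$ is bounded below along the orbit as well.
Induction on $i$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:global}]
At a stationary codebook, $H^{-1}W$ is self-adjoint for the inner product $e^\top He'$.
Its spectrum lies in $[0,1)$, since $W$ is positive semidefinite and $H-W$ is positive definite.
By Lemma~\ref{lem:hess}, $S$ is a strict contraction on a small ball about that codebook.

Replacing each center by the minimizer for its cell, and then reassigning the cells, shows that $R(S(C))\le R(C)$, with equality only if $S(C)=C$.
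By Lemma~\ref{lem:orbit}, each orbit has a limit point $C_\infty\in\Delta$.
Since $R$ converges along the orbit, continuity gives $R(S(C_\infty))=R(C_\infty)$, so $C_\infty$ is stationary.
The orbit enters the ball about $C_\infty$ and converges to it geometrically.

The basins of attraction of the stationary codebooks are therefore disjoint nonempty open sets covering $\Delta$.
As $\Delta$ is convex, there is exactly one.
Finally, an optimal codebook exists, and each optimal codebook has $k$ distinct points, each of which is the center of a cell of positive probability \citep[Theorems~4.1 and~4.12]{graf2000}.
After sorting, it is thus the stationary codebook.
\end{proof}

\end{document}
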